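\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{question}[theorem]{Question}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathsf{TV}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Robustly Learning Mixtures of $k$ Regular Gibbs Distributions}
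\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For any fixed $k$ and $D$, we show how to robustly estimate, in polynomial time, a mixture of $k$ distributions on $\R^d$ whose log-densities are polynomials of degree at most $D$. Each component must satisfy a Poincar\'e inequality and an averaged smoothness bound, both relative to its own covariance. The weights, means, covariances and separations are unrestricted. Under total variation contamination at a small enough rate $\eps$, the algorithm recovers the weights and the log-densities (in $L^2$, up to additive constants) with error $\eps^{c}$, after dropping negligible components and merging nearly identical ones. Here $c>0$ depends only on $k$ and $D$. If the components also have sum-of-squares certificates of strong log-concavity, it outputs a mixture within total variation distance $\eps^c$ of the target.

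The case $D=2$ is robust learning of arbitrary nonsingular Gaussian mixtures. For $D>2$ there are no formulas for the moments, so tensor decomposition is unavailable. In its place we fit differential equations to the moments, in a norm in which every step is stable independently of the dimension.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Algorithmic robust statistics seeks efficient estimators whose error depends on the fraction of corrupted data but not on the dimension. The subject began with a single Gaussian \cite{DKK16,LRV16}. Gaussian mixtures were then its central problem, until Bakshi, Diakonikolas, Jia, Kane, Kothari and Vempala \cite{BDJ22} gave a robust algorithm for any constant number of arbitrary Gaussians. Liu and Moitra \cite{LM21} independently did so under additional assumptions.

These theorems allow the data to deviate from the model, but their proofs need the model to be Gaussian. When components overlap, both algorithms use explicit formulas that express the moment tensors as polynomials in the unknown parameters. It is therefore unclear whether robust learnability of overlapping mixtures is a general phenomenon or a consequence of those formulas.

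A Gaussian density is the exponential of a quadratic. The natural next class consists of the exponentials of polynomials of degree $D$. These are the maximum-entropy models for $D$ moments, and they include lattice field models and polynomial energy-based models. Their moments have no closed form, and in general even the likelihood is intractable to optimize \cite{PRS23}.

\begin{question}
Can a mixture of $k$ overlapping distributions with polynomial log-densities be learned in polynomial time from corrupted samples, with error independent of the dimension?
\end{question}

We answer this affirmatively for components that satisfy two analytic conditions, both of which hold for every nonsingular Gaussian.

\subsection{Our Results}

We use the total variation contamination model of \cite{BDJ22}. The algorithm receives independent samples from an arbitrary distribution $F$ with $\dtv(F,\cM)\le\eps$, where $\cM$ is the target.

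\begin{definition}[Regular Gibbs Distributions]\label{def:regular}
Let $p=e^{g}$ be a probability density on $\R^d$ with covariance $\Sigma$, whose \emph{potential} $g$ is a polynomial of degree at most $D$. For $\kappa\ge1$, we call $p$ \emph{$\kappa$-regular} if:
\begin{itemize}
\item[(P)] $\Var_p f\le\kappa\,\E_p[\nabla f^\top\Sigma\,\nabla f]$ for every locally Lipschitz $f$.
\item[(S)] $-\nabla^2g(x)\preceq\sum_t h_t(x)A_t$ for all $x$, for finitely many functions $h_t\ge0$ and matrices $A_t\succeq0$ with $\E_p h_t^2\le1$ and $\sum_tA_t\preceq\kappa\Sigma^{-1}$.
\end{itemize}
We call $p$ \emph{certifiably log-concave} if, in addition, $-\nabla^2g(x)-\Sigma^{-1}/\kappa$ is a sum-of-squares matrix, that is, equals $B(x)B(x)^\top$ for some polynomial matrix $B$.
\end{definition}

The definition is invariant under invertible affine maps. The following distributions, and so all their invertible affine images, are regular with $\kappa$ independent of $d$ (see Section~\ref{sec:analytic}).
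\begin{enumerate}
\item The standard Gaussian, with $\kappa=1$.
\item Densities proportional to $\exp(-|x|^2/2-\sum_t\phi_t(a_t\cdot x))$, where the $\phi_t$ are even convex polynomials with bounded coefficients and $\sum_ta_ta_t^\top\preceq O(1)I$. An example is the massive $\phi^4$ model on a graph of bounded degree.
\item Products of univariate densities proportional to $e^{-\phi_t}$, with the $\phi_t$ taken from a fixed finite set of polynomials. These may have exponentially many modes. Their affine images are independent component models.
\end{enumerate}
The first two families are certifiably log-concave.

\begin{theorem}[Main Result]\label{thm:main}
For all $k$ and $D$ there are $c,\eps_0>0$ and an algorithm with the following guarantee. Let $0<\eps\le\eps_0$. Let $\cM=\sum_{i=1}^kw_ip_i$, where each $p_i$ is a $\kappa$-regular Gibbs distribution of degree at most $D$ and $\kappa\le\eps^{-c}$. Given $\eps$ and samples from any $F$ with $\dtv(F,\cM)\le\eps$, the algorithm runs in time $(d/\eps)^{O_{k,D}(1)}$. With probability at least $0.99$, it outputs $k'\le k$ weights $\hat w_a$ and polynomials $\hat g_a$ of degree at most $D$ such that, for some partition $I_0,I_1,\dots,I_{k'}$ of $[k]$:
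\begin{enumerate}
\item for every $a\in[k']$ and $i\in I_a$,
\[
\Big|\hat w_a-\sum_{j\in I_a}w_j\Big|\le\eps^c
\qquad\text{and}\qquad
\Var_{p_i}(\log p_i-\hat g_a)\le\eps^c;
\]
\item $\sum_{i\in I_0}w_i\le\eps^c$.
\end{enumerate}
\end{theorem}

The variance in the theorem is the squared error of the natural parameters in the Fisher information norm. Closeness in this norm does not by itself make $e^{\hat g_a}$ integrable. For certifiably log-concave components we can repair this and learn the density.

\begin{theorem}[Robust Proper Learning]\label{thm:proper}
In the setting of Theorem~\ref{thm:main}, suppose that each $p_i$ is also certifiably log-concave. Then the output can be chosen so that each $\hat p_a\propto e^{\hat g_a}$ is a log-concave probability density, the $\hat w_a$ form a probability vector, $\dtv(p_i,\hat p_a)\le\eps^c$ for $i\in I_a$, and
\[
\dtv\Big(\cM,\ \sum_a\hat w_a\hat p_a\Big)\le\eps^c .
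\]
\end{theorem}

\paragraph{Discussion.}
\begin{enumerate}
\item \emph{Weights and geometry.} Every assumption concerns one component at a time. Components may overlap almost entirely, and one may be arbitrarily thin compared with another.
\item \emph{The Gaussian case.} For $D=2$ we recover the polynomial-time proper learning and parameter recovery theorems of \cite{BDJ22} for nonsingular covariances. Our exponent of $d$ is exponential in $k$, whereas theirs is $O(k)$. Statistical query bounds indicate that it must grow with $k$ \cite{DKS17}.
\item \emph{Error.} Even for univariate Gaussians, the exponent $c$ for parameter recovery must tend to zero as $k$ grows \cite{MV10}. We do not optimize it.
\item \emph{Computation.} The algorithm never samples from a Gibbs distribution or computes a normalizing constant. We count real arithmetic operations, and treat eigenvalue problems and semidefinite programs as solvable in polynomial time. We do not analyze bit complexity.
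\end{enumerate}

\subsection{Related Prior Work}

Without corruptions, Gaussian mixtures were learned in \cite{MV10,BS10}. The method of Belkin and Sinha \cite{BS10} covers other families whose moments are polynomials in the parameters. Work after \cite{BDJ22,LM21} has improved the error \cite{LM22} or the running time \cite{ABB24,CK26} under various assumptions, still for Gaussian components. Robust algorithms that rely only on analytic properties of the components, such as \cite{KSS18,BK20,BKR24}, are clustering algorithms and need separation.

A single Gibbs distribution can be estimated by score matching \cite{Hyv05}. Its efficiency is related to the Poincar\'e constant in \cite{KHR23}, and polynomial potentials are treated in \cite{PRS23}. Robust estimation of a single Ising model, and of certain other exponential families, appears in \cite{DKSS21}. Mixtures of exponential families are the subject of recent work of Sood and Shah \cite{SS26}. We know of no earlier polynomial-time algorithm with dimension-independent error for corrupted, overlapping mixtures from our class, even for $k=2$ and $D=4$.

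Several ingredients come from earlier work. The recursion that alternates partial clustering, separation of thin components and list-recovery is that of \cite{BDJ22}. Liu and Moitra \cite{LM21} remove components one at a time using powers of first-order differential operators. They apply these to Gaussian generating functions, while we apply them to densities. Recovering a differential equation from moments is known in one dimension \cite{Bat09}. Controlling a polynomial through its expected derivatives follows \cite{AW15,KSS18}. Finding normal vectors by differentiating a vanishing polynomial is the idea of generalized PCA \cite{VMS05}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes conventions and proves the analytic estimates. Section~\ref{sec:moments} either splits the mixture or estimates its moments. Section~\ref{sec:operators} develops the calculus of operators on moments. Section~\ref{sec:thin} handles thin components, and Section~\ref{sec:core} recovers the parameters when there are none. Section~\ref{sec:final} proves both theorems.

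\subsection{Overview of Techniques}

\paragraph{Differential equations in place of moment formulas.}
The density $e^g$ is annihilated by $\nabla-\nabla g$, and a mixture is annihilated by a product of such operators. After integration by parts, the claim that an operator with polynomial coefficients annihilates $\cM$ becomes a set of linear relations among the moments of $\cM$. These relations are also linear in the operator, so we can search for annihilators by linear algebra.

\paragraph{A dimension-free norm.}
The difficulty is that $|\nabla g|$ is typically of order $\sqrt d$, which would amplify the error in the moments. We estimate the moment functional $\Lambda$ one degree at a time, and measure a polynomial $q$ by $\sum_j|\Lambda(\nabla^jq)|^2$. Condition (P) makes robust estimation possible in this norm. Condition (S) shows that the large terms in $\nabla-\nabla g$ cancel, so that the operator is bounded.

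\paragraph{A Wronskian.}
Relative to a crude reference potential, each component has a vector $J_i(x)$ of normalized derivatives at $x$. The wedge product $\Omega=J_1\wedge\dots\wedge J_k$ is a polynomial in $x$, and wedging it with the derivatives of $\cM$ gives zero. We compute any normalized approximate solution of this linear equation. An independence lemma shows that it must nearly annihilate each component separately. This places every $J_i(x)$ near a known subspace of dimension at most $2k$, which we can search.

\paragraph{Thin components.}
A component that lies very near a hyperplane has a huge potential, and the operator bounds fail for it. We show that the leading coefficient of a suitable approximate annihilator must nearly vanish on such a component. Differentiating that coefficient reveals a direction along which the mixture can be split.

\section{Preliminaries}\label{sec:prelim}

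\paragraph{Basic Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector or tensor. Polynomials may take values in any finite-dimensional Euclidean space, and $\nabla^jQ$ is the tensor of all $j$th derivatives. Throughout, \emph{bounded} means bounded in terms of $k$ and $D$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $k$ and $D$. All polynomials have bounded degree. For a vector field $V$, put $\delta_gV=\operatorname{div}V+\nabla g\cdot V$. \emph{With high probability} means with failure probability below any prescribed constant.

\subsection{Two Scales}\label{sec:scales}

The algorithm uses a large parameter $R\ge\kappa$ and a small parameter $\eta=R^{-C}\ge\eps$, chosen in Section~\ref{sec:final}. A quantity is \emph{moderate} if it is at most $R^{O(1)}$, and \emph{tiny} if it is at most $R^{O(1)}\eta^{\Omega(1)}$. We write $a\lesssim b$ for $a\le R^{O(1)}b$.

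None of these exponents depends on $C$, and the proof uses boundedly many of them. We therefore fix $C=C(k,D)$ last, so large that every tiny quantity that occurs is far below the reciprocal of every moderate one. We then take $\eps_0$ small enough that $R$ exceeds any constant we need. Whenever a quantity is shown to be moderate or tiny, the algorithm may use the resulting bound as a threshold.

\subsection{Analytic Properties of Regular Distributions}\label{sec:analytic}

Suppose $p=e^g$ has Euclidean Poincar\'e constant $\lambda$, meaning $\Var_p f\le\lambda\E_p|\nabla f|^2$. Then $p$ has exponential tails, so $\E_p[\nabla q\cdot V]=-\E_p[q\,\delta_gV]$ for polynomials $q$ and $V$. Applying the Poincar\'e inequality to $|Q|^{r/2}$, followed by H\"older's inequality, gives $\|Q\|_{L^r}^2\le\|Q\|_{L^{r/2}}^2+\lambda r^2\|\nabla Q\|_{L^r}^2/4$. Hence, when $r\ge2$ is a power of two,
\begin{equation}\label{eq:Lr}
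\|Q\|_{L^r(p)}\le\|Q\|_{L^2(p)}+r\sqrt\lambda\,\|\nabla Q\|_{L^r(p)} .
\end{equation}

\begin{lemma}[Polynomials under a Regular Distribution]\label{lem:regular}
Let $p=e^g$ be $\kappa$-regular with $\kappa\le R$ and identity covariance. For all polynomials $Q$ and polynomial vector fields $V$:
\begin{enumerate}
\item $\|\nabla Q\|_{L^2}\lesssim\|Q\|_{L^2}$ and $\|\delta_gV\|_{L^2}\lesssim\|V\|_{L^2}$.
\item $\|Q\|_{L^4}\lesssim\|Q\|_{L^2}$ and $\Pr[|Q|\ge\|Q\|_{L^2}/2]\gtrsim1$.
\item $\Pr[|\ell|\le t\|\ell\|_{L^2}]\le2\sqrt{\kappa t}$ for every nonconstant affine function $\ell$ and every $t>0$.
\end{enumerate}
By affine invariance, parts 2 and 3 hold for any covariance.
\end{lemma}

\begin{proof}
Assume that $\|\nabla Q\|_{L^2}\lesssim\|Q\|_{L^2}$ in degrees below $s$, which is trivial for $s=1$. Then \eqref{eq:Lr} gives $\|Q\|_{L^4}\lesssim\|Q\|_{L^2}$ in those degrees. For $V$ of degree below $s$, two integrations by parts, (S) and Cauchy--Schwarz give
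\begin{align*}
\E(\delta_gV)^2
&=\E\sum_{a,b}\partial_aV_b\,\partial_bV_a-\E\,V^\top\nabla^2g\,V\\
&\le\|\nabla V\|_{L^2}^2+\sum_t\|A_t^{1/2}V\|_{L^4}^2
\lesssim\|V\|_{L^2}^2+\sum_t\E\,V^\top A_tV\lesssim\|V\|_{L^2}^2 .
\end{align*}
For scalar $q$ of degree $s$ we get $\|\nabla q\|_{L^2}^2=-\E[q\,\delta_g\nabla q]\lesssim\|q\|_{L^2}\|\nabla q\|_{L^2}$. Summing the resulting bound over coordinates completes the induction. The probability bound in part 2 is the Paley--Zygmund inequality.

For a unit vector $u$, (S) gives $\E(u\cdot\nabla g)^2=-\E\,u^\top\nabla^2g\,u\le\kappa$. So the density $f$ of $u\cdot x$ satisfies $\sup f\le\int|f'|\le\sqrt\kappa$. For part 3, assume $\|\ell\|_{L^2}=1$ and $t\le1/4$. If $\Var\ell\ge t$, the density bound gives the claim. Otherwise $|\E\ell|\ge3/4$, and Chebyshev's inequality bounds the probability by $4t\le2\sqrt t$.
\end{proof}

\begin{lemma}[Potentials and Total Variation]\label{lem:tv}
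Let $p=e^g$ and $p'=e^{g'}$ be probability densities.
\begin{enumerate}
\item If $p'$ has Euclidean Poincar\'e constant $\lambda$, then $\dtv(p,p')^2\le\frac\lambda4\E_p|\nabla(g-g')|^2$.
\item If both are $\kappa$-regular with $\kappa\le R$ and $\dtv(p,p')\le\eta$, then $\|g-g'\|_{L^2(p')}$ is tiny, and $\|q\|_{L^2(p')}\lesssim\|q\|_{L^2(p)}$ for all polynomials $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, apply the Poincar\'e inequality to $\sqrt{p/p'}$ and use $\dtv(p,p')^2\le1-(\int\sqrt{pp'})^2$. For part 2, the event $|q|\ge\|q\|_{L^2(p')}/2$ has probability $\gtrsim1$ under $p'$, hence also under $p$. This compares the norms. Also $\E_{p'}|e^{g-g'}-1|\le2\eta$, so $\Pr_{p'}[|g-g'|\ge\sqrt\eta]\le4\sqrt\eta$. Lemma~\ref{lem:regular}(2) then forces $\|g-g'\|_{L^2(p')}\le2\sqrt\eta$.
\end{proof}

\paragraph{The examples.}
Suppose (P) and (S) hold with $I$ in place of $\Sigma$ and with constant $K$. Then $\Sigma\preceq KI$ by (P), and $\Sigma\succeq I/K$ by the Cram\'er--Rao bound. So $p$ is $K^2$-regular. In the second example, (P) follows from the Brascamp--Lieb inequality \cite{BL76}. The negative Hessian is $I+\sum_t\phi_t''(a_t\cdot x)a_ta_t^\top$. Each $a_t\cdot x$ is centered with bounded moments, and each $\phi_t''$ is a sum of squares. In the third example, (P) follows from tensorization, and the Hessian is diagonal with entries bounded in $L^2$.

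\subsection{Known Results}

For a polynomial $P=\sum_\alpha c_\alpha z^\alpha$, the \emph{Fock norm} is given by $|P|^2=\sum_\alpha\alpha!\,c_\alpha^2=\sum_j|\nabla^jP(0)|^2/j!$.

\begin{fact}[Products of Polynomials]\label{fact:fock}
For polynomials of bounded degree in any number of variables, $|PQ|\ge\Omega(|P||Q|)$. Multiplication, as a linear map on the tensor product, has operator norm $O(1)$.
\end{fact}

For homogeneous polynomials, the lower bound is Bombieri's inequality \cite{BBEM90}, and the upper bound holds because symmetrizing a tensor is an orthogonal projection. Homogenizing with an extra variable changes norms by bounded factors.

\begin{fact}[Robust Estimators]\label{fact:robust}
Each of the following tasks can be solved with high probability in polynomial time, given samples from $F$.
\begin{enumerate}
\item \cite{DKK17} If $\dtv(F,P)\le\beta$ for a small enough $\beta$, and $\Cov(P)\preceq\sigma^2I$, estimate the mean of $P$ within $O(\sigma\sqrt\beta)$.
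\item \cite{CSV17} If $F\ge\alpha P$ as measures, where $\alpha\le1/2$ and $\Cov(P)\preceq\sigma^2I$, output $O(1/\alpha)$ points, one of which is within $O(\sigma/\alpha)$ of the mean of $P$.
\item \cite{KS17} Suppose $P$ has mean $\mu$ and covariance $\Sigma$, and $K^2(v^\top\Sigma v)^2-\E_P\langle v,x-\mu\rangle^4$ is a sum of squares in $v$. If $\dtv(F,P)\le\beta$ and $K\sqrt\beta$ is small enough, estimate $\Sigma$ within a factor $1\pm O(K\sqrt\beta)$ in the Loewner order.
\end{enumerate}
\end{fact}

\section{Robust Partial Clustering and Moment Estimation}\label{sec:moments}

Sections~\ref{sec:moments} to~\ref{sec:core} describe one call of a recursive algorithm. They assume the following.

\begin{condition}[Good Instance]\label{cond}
We can sample from $F$, and $\dtv(F,\cM)$ is tiny for a mixture $\cM=\sum_{i\in I}w_ip_i$ with $|I|\le k$. Moreover:
\begin{enumerate}
\item Each $p_i=e^{g_i}$ is $\kappa$-regular with $\kappa\le R$, and $w_i\ge1/R$.
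\item $\dtv(p_i,p_j)\ge1/R$ for $i\ne j$.
\item With $\Sigma_i=\Cov(p_i)$, the number $\min_{v\neq0} v^\top\Sigma_iv/v^\top\Cov(\cM)v$ is either $\gtrsim1$ or tiny. We call $p_i$ \emph{thick} or \emph{thin} accordingly.
\end{enumerate}
\end{condition}

A \emph{split} is a family of at least two disjoint sets $U_a\subseteq\R^d$ with polynomial-time membership tests, for which there is a partition of $I$ into nonempty parts $I_a$ such that $1-p_i(U_a)$ is tiny whenever $i\in I_a$.

Let $\Lambda$ be a linear functional on the polynomials of degree at most $m$, with $\Lambda(1)=1$. It defines a Euclidean norm on these polynomials, and coordinatewise on vector-valued ones:
\begin{equation}\label{eq:norm}
\|Q\|^2=\sum_{j\ge0}|\Lambda(\nabla^jQ)|^2=|\Lambda(Q)|^2+\|\nabla Q\|^2 .
\end{equation}

\begin{proposition}[Split or Estimate]\label{prop:moments}
Let $m$ be bounded. With high probability, a polynomial-time algorithm returns either a split, or coordinates in which $I/2\preceq\Cov(\cM)\preceq2I$ together with a functional $\Lambda$. In the second case there is a tiny $\tau$ such that, for all $q$ of degree at most $m$ and all $i\in I$,
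\begin{equation}\label{eq:est}
\|q\|_{L^2(p_i)}\lesssim\|q\|
\qquad\text{and}\qquad
|\E_{\cM}q-\Lambda(q)|\le\tau\|q\| .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Coordinates.} In coordinates where $\cM$ is exactly isotropic, $\E_{p_i}xx^\top\preceq RI$. By (P), $\Var_{p_i}(x^\top Ax)\lesssim|A|^2$ for symmetric $A$. This is an inequality between quadratic forms in $A$, so it has a sum-of-squares proof after substituting $A=vv^\top$. The same is true of $(\E_{p_i}\langle v,x\rangle^2)^2\le R^2|v|^4$. Hence Fact~\ref{fact:robust}(3) applies to $\cM$ with moderate $K$, and gives the required coordinates. In these coordinates $\Sigma_i\preceq2RI$, so every $p_i$ has a moderate Euclidean Poincar\'e constant.

\emph{Features.} Start with $\Lambda(1)=1$, and suppose $\Lambda$ satisfies \eqref{eq:est} in degrees below $t$. For a symmetric $t$-tensor $T$, let $h_T$ be the polynomial with
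\[
\nabla^th_T=T,\qquad\Lambda(\nabla^jh_T)=0\quad(1\le j<t),\qquad h_T(0)=0 .
\]
These equations determine its homogeneous parts from the top down. It is linear in $T$, so $h_T(x)=\langle T,h(x)\rangle$ for a computable feature map $h$. Since $\|\nabla h_T\|=|T|$, the Poincar\'e inequality, the induction hypothesis and \eqref{eq:Lr} give
\begin{equation}\label{eq:tail}
\|h_T-\E_{p_i}h_T\|_{L^r(p_i)}\lesssim r^{t}|T| .
\end{equation}
In particular, $h$ has moderate covariance under each $p_i$.

\emph{Clustering.} The measure $F$ dominates a part of $w_ip_i$ of mass at least $w_i/2$. On this part, $h$ has moderate covariance and its mean is at moderate distance from $\E_{p_i}h$. So Fact~\ref{fact:robust}(2) yields a list of $O(R)$ points that contains, for each $i$, a point $y_i$ at moderate distance from $\E_{p_i}h$.

Assign $x$ to the list point nearest to $h(x)$. If $x$ is assigned to $y\ne y_i$, then the projection of $h(x)-y_i$ on the direction of $y-y_i$ is at least $|y-y_i|/2$. Apply \eqref{eq:tail} and Markov's inequality with a constant $r\ge C+2$; we may assume $r^t\le R$. This gives a moderate $\rho$ such that, with probability at least $1-\eta$, a sample from $p_i$ is assigned within distance $\rho$ of $y_i$.

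Join list points at distance at most $\rho$. The connected components of this graph partition $\R^d$, and each $p_i$ has mass at least $1-\eta$ in one part. Every part has $F$-mass either tiny or at least $0.9/R$, and we tell the cases apart by sampling. If two or more parts are of the second kind, return them as a split.

\emph{Estimation.} Otherwise, all $y_i$ lie in one connected component, which has diameter $O(R\rho)$. So $h$ has moderate covariance under $\cM$, and Fact~\ref{fact:robust}(1) gives an estimate $\hat y$ of $\E_\cM h$ with tiny error. Extend $\Lambda$ by $\Lambda(h_T)=\langle T,\hat y\rangle$. Any $q$ of degree $t$ can be written as
\[
q=\langle T,h-\hat y\rangle+q',\qquad\deg q'<t,\qquad\|q\|^2=|T|^2+\|q'\|^2 .
\]
Both summands satisfy \eqref{eq:est}, which completes the induction.
\end{proof}

Until Section~\ref{sec:final}, we assume that the second outcome occurred and use its coordinates and norm.

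\begin{lemma}[Properties of the Norm]\label{lem:norm}
Let $i\in I$, and let all polynomials below have degree at most $m$.
\begin{enumerate}
\item $\|Q\|$ and $\sum_j\|\nabla^jQ\|_{L^2(p_i)}$ agree up to a moderate factor.
\item $\|B(Q,Q')\|\lesssim\|Q\|\|Q'\|$ for every bilinear map $B$ with $|B(a,b)|\le O(|a||b|)$.
\item For fixed $Q$ and $x\sim p_i$, with probability at least $0.9$, the quantities $\|Q\|$ and $\sum_j|\nabla^jQ(x)|$ agree up to a moderate factor.
\item If $p_i$ is thick, then $\|Q\|\lesssim\|Q\|_{L^2(p_i)}$ and $\|\delta_{g_i}V\|\lesssim\|V\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:norm} and \eqref{eq:est}, $\|\nabla^jQ-\Lambda(\nabla^jQ)\|_{L^2(p_i)}\lesssim\|\nabla^{j+1}Q\|$. Downward induction on $j$ gives part 1. By Chebyshev's inequality, with probability at least $0.9$ we have $|\nabla^jQ(x)-\Lambda(\nabla^jQ)|\lesssim\|\nabla^{j+1}Q\|$ for all $j$. The same induction then gives part 3. Part 2 follows from part 1, the Leibniz rule and the $L^4$ bound in Lemma~\ref{lem:regular}(2). For a thick component, both $\Sigma_i$ and $\Sigma_i^{-1}$ have moderate operator norm. So Lemma~\ref{lem:regular}(1) holds in the present coordinates, and with part 1 it gives part 4.
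\end{proof}

\section{Differential Operators Acting on Moments}\label{sec:operators}

This section proves that the operators we need are stable, and that distinct components cannot cancel each other.

\subsection{Functionals and Operators}

Let $\Phi$ be a linear map from scalar polynomials to a Euclidean space $H$. Summing over coordinates, it also acts on $H$-valued test polynomials $\varphi$. Put $\|\Phi\|_*=\sup\{\Phi(\varphi):\|\varphi\|\le1\}$. Then $\|\Phi\|_*^2$ is the sum of the squared norms of the coordinates of $\Phi$. We identify a density with the functional that integrates against it. Thus $\|\Lambda\|_*=1$, each $\|p_i\|_*$ is moderate, and $\|\Lambda-\cM\|_*$ is tiny. Define
\[
(Q\otimes\Phi)(\varphi)=\Phi(\langle Q,\varphi\rangle),
\qquad
(\cA_g\Phi)(V)=-\Phi(\delta_gV),
\]
acting separately on each coordinate of $\Phi$. The operator $\cA_g$ is the weak form of $\nabla-\nabla g$. Directly from the definitions,
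\begin{equation}\label{eq:rules}
\cA_g(Q\otimes\Phi)=\nabla Q\otimes\Phi+Q\otimes\cA_g\Phi,\qquad
(\cA_g-\cA_{g'})\Phi=\nabla(g'-g)\otimes\Phi,\qquad
\cA_{g_i}p_i=0 ,
\end{equation}
up to the order of the tensor factors. By Lemma~\ref{lem:norm}, $\|Q\otimes\Phi\|_*\lesssim\|Q\|\|\Phi\|_*$, and $\|\cA_{g_i}\Phi\|_*\lesssim\|\Phi\|_*$ when $p_i$ is thick.

\paragraph{Degrees.}
Each operation lowers, by a bounded amount, the degree of the test polynomials on which these estimates hold. No operator or polynomial constructed below has a degree that depends on $m$. Choose a bounded $m_0$ that exceeds all their degrees and the total loss along every chain of operations, and set $m=3m_0$. The algorithms evaluate $\|\cdot\|_*$ on tests of degree at most $2m_0$. The analysis applies further operators, and then uses tests of degree at most $m_0$.

\begin{lemma}[Reference Potential]\label{lem:ref}
Let $g_0$ minimize $\|\cA_g\Lambda\|_*$ over polynomials $g$ of degree at most $D$, which is a least-squares problem. Put $\theta_i=g_i-g_0$. If some component is thick, then $\cA=\cA_{g_0}$ has moderate operator norm, and $\|\nabla\theta_i\|$ is moderate for every thick $p_i$.
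\end{lemma}

\begin{proof}
Let $p_i$ be thick. Then $\|\cA_{g_0}\Lambda\|_*\le\|\cA_{g_i}\Lambda\|_*\lesssim1$, so $\|\nabla\theta_i\otimes\Lambda\|_*\lesssim1$ by \eqref{eq:rules}. Testing with $\nabla\theta_i$ gives $\Lambda(|\nabla\theta_i|^2)\lesssim\|\nabla\theta_i\|$. On the other hand, $\Lambda(|\nabla\theta_i|^2)$ is at least $w_i\E_{p_i}|\nabla\theta_i|^2$ minus a tiny multiple of $\|\nabla\theta_i\|^2$. By Lemma~\ref{lem:norm}(4), this is $\gtrsim\|\nabla\theta_i\|^2$. So $\|\nabla\theta_i\|\lesssim1$, and the bound on $\cA$ follows from \eqref{eq:rules}.
\end{proof}

In the rest of this section, assume that some component is thick. Introduce formal variables $z\in\R^d$. We regard a polynomial $Q(x,z)$ as a polynomial in $x$ whose values are polynomials in $z$, with the Fock norm. Put
\[
\partial=\sum_az_a\frac{\partial}{\partial x_a},\qquad\cZ=\sum_az_a\cA_a ,
\]
where $\cA_a$ is the $a$th coordinate of $\cA$. Then $\cZ a=a\cZ+\partial a$ for every polynomial $a(x,z)$. A \emph{moderate operator} is a sum $\sum_{j\le n}a_j(x,z)\cZ^j$ of bounded order $n$ with all $\|a_j\|$ moderate. By Fact~\ref{fact:fock} and the bounds above, moderate operators have moderate operator norm, and their products are moderate operators.

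For a tuple $S=(\vartheta_1,\dots,\vartheta_l)$ of at most $k$ polynomials of degree at most $D$, and a bounded $s\ge0$, set $n_j=(s+1)D^{j-1}$ and
\begin{align*}
\cK_{S,s}&=(\cZ-\partial\vartheta_l)^{n_l}\cdots(\cZ-\partial\vartheta_1)^{n_1},\\
L^{\theta}_{S,s}&=(\partial+\partial(\theta-\vartheta_l))^{n_l}\cdots(\partial+\partial(\theta-\vartheta_1))^{n_1}.
\end{align*}
The operator $\cK_{S,s}$ has leading coefficient $1$, and it is moderate when all $\|\nabla\vartheta_j\|$ are. We have
\begin{equation}\label{eq:kill}
\cK_{S,s}(Qp_i)=(L^{\theta_i}_{S,s}Q)\,p_i,
\qquad\text{and this is zero if $\theta_i\in S$ and $\deg_xQ\le s$.}
\end{equation}
The identity follows from \eqref{eq:rules}. For the second claim, let $\theta_i=\vartheta_j$. The first $j-1$ factors leave a polynomial of degree at most $s+(D-1)(n_1+\dots+n_{j-1})=n_j-1$ in $x$, and the next factor is $\partial^{n_j}$.

\subsection{Independence of the Components}

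\begin{lemma}[First-Order Lower Bound]\label{lem:inj}
If $u$ is a polynomial in $x$ with $\|\nabla u\|\ge\gamma$, where $0<\gamma\le1$, then for every $Q(x,z)$,
\[
\|\partial Q+Q\,\partial u\|\ge(\gamma/R)^{O(1)}\|Q\| .
\]
\end{lemma}

\begin{proof}
Put $G=\partial Q+Q\,\partial u$. For a point $x$ and $t\ge1$, let $[P]_t$ be the Fock norm of $(y,z)\mapsto P(x+ty,z)$. Then $[P]_1\le[P]_t\le t^{O(1)}[P]_1$. By Lemma~\ref{lem:norm}(3), there is an $x$ at which
\[
[Q]_1\gtrsim\|Q\|,\qquad[\partial u]_1\gtrsim\gamma,\qquad[G]_1\lesssim\|G\| .
\]
Fact~\ref{fact:fock} gives $[Q\,\partial u]_t\ge\Omega([Q]_t[\partial u]_t)$. Since $\partial=t^{-1}z\cdot\nabla_y$, we also have $[\partial Q]_t\le O(1/t)[Q]_t$. For a suitable $t=R^{O(1)}/\gamma$, the first bound is at least twice the second. Then $[G]_t\gtrsim\gamma\|Q\|$, and the lemma follows.
\end{proof}

\begin{lemma}[Independence]\label{lem:indep}
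Suppose all components are thick. Then $\|\nabla(\theta_i-\theta_j)\|\gtrsim1$ for $i\ne j$. Moreover, for any polynomials $Q_i(x,z)$ with values in a common Euclidean space,
\[
\max_i\|Q_i\|\lesssim\Big\|\sum_iQ_ip_i\Big\|_* .
\]
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:tv}(1), Condition~\ref{cond} and \eqref{eq:est}. For the second, it suffices to treat one coordinate of the $Q_i$. Fix $i$, let $S$ list the $\theta_j$ with $j\ne i$, and let $s$ bound the degrees. Put $\Phi=\sum_jQ_jp_j$ and $G=L^{\theta_i}_{S,s}Q_i$. By \eqref{eq:kill}, $\cK_{S,s}\Phi=Gp_i$. Testing with $G$ gives
\[
\|G\|^2\lesssim\E_{p_i}|G|^2\lesssim\|\Phi\|_*\|G\| .
\]
Finally, $\|G\|\gtrsim\|Q_i\|$ by boundedly many applications of Lemma~\ref{lem:inj}.
\end{proof}

\section{Splitting Off Thin Components}\label{sec:thin}

\begin{proposition}\label{prop:thin}
With probability at least $1-1/(500k)$, Algorithm~\ref{alg:thin} either returns a split or correctly reports that all components are thick. It runs in polynomial time.
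\end{proposition}

The algorithm uses a bounded order $n$, bounds on the coefficients of an operator, and a tiny $\sigma\ge\eta$. The proofs below supply these.

\begin{algorithm}[Thin Components]\label{alg:thin}\mbox{}
\begin{enumerate}
\item Let $\psi_1$ minimize $\Lambda(\psi^2)$ over polynomials of degree at most $k$ with $\|\psi\|=1$.
\item Minimize $\|\cD\Lambda\|_*$ over moderate operators $\cD=\psi(x)\cZ^n+\sum_{j<n}a_j(x,z)\cZ^j$ with $\deg\psi\le2k$ and $\Lambda(\psi)=1$. This is a convex program. Let $\psi_2$ be the leading coefficient of the minimizer.
\item Draw a moderate number of samples $x$. List, after normalization, all nonzero vectors $\nabla\partial_{a_1}\cdots\partial_{a_j}\psi(x)$ with $\psi\in\{\psi_1,\psi_2\}$, $0\le j<2k$ and $a_1,\dots,a_j\in[d]$.
\item Using fresh samples, look for a listed $v$ and a number $b$ such that the slab $|v\cdot x-b|\le2\sigma$ has empirical mass at least $1/(2R)$. If there is none, report that all components are thick.
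\item Otherwise, let $N_1=1000k^2$ and choose $u\in[N_1]$ uniformly. Return the slab $|v\cdot x-b|\le\sigma^{u/(2N_1)}$ and its complement.
\end{enumerate}
\end{algorithm}

\begin{lemma}[A Vanishing Polynomial]\label{lem:vanish}
If some component is thin, then for one $\psi\in\{\psi_1,\psi_2\}$ we have $\|\psi\|\ge1$, and $\|\psi\|_{L^2(p_i)}$ is tiny for every thin $p_i$.
\end{lemma}

\begin{proof}
For each thin $p_i$, choose a unit vector $v_i$ with $v_i^\top\Sigma_iv_i$ tiny, and put $\ell_i=v_i\cdot(x-\E_{p_i}x)$. Let $s\ge1$ be the number of thin components, and let
\[
\Pi=\prod_{i\text{ thin}}\ell_i,\qquad\mu=\sum_{i\text{ thin}}w_ip_i .
\]
By Lemma~\ref{lem:norm}, $\|\Pi\|$ is moderate. By Fact~\ref{fact:fock}, $\partial^s\Pi=s!\prod_i(v_i\cdot z)$ has norm $\Omega(1)$, so $\|\Pi\|\ge\Omega(1)$.

Call a polynomial $P(x,z)$ \emph{null} if $\|P\|$ is moderate and $\int|P|^2d\mu$ is tiny. In that case $\|P\mu\|_*$ is tiny. By Cauchy--Schwarz, the product of a null polynomial and a polynomial of moderate norm is null. The same argument on each thin component shows that $\Pi$ is null.

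If all components are thin, then $\mu=\cM$. So $\Pi/\|\Pi\|$ has a tiny objective value in step 1, and $\E_\cM\psi_1^2$ is tiny by \eqref{eq:est}. From now on, assume that some component is thick.

\emph{The optimum in step 2 is tiny.} Let $S$ list the $\theta_i$ of the thick components. By \eqref{eq:est} and Lemma~\ref{lem:norm}(4), $\Lambda(\Pi^2)\gtrsim1$. Consider the operator $\cK_{S,2k}\circ\Pi^2/\Lambda(\Pi^2)$, multiplied on the left by a power of $\cZ$ so that its order is a fixed $n\ge2$. It is feasible. It annihilates the thick components by \eqref{eq:kill}, and it maps $\mu$ to a functional of tiny norm. So the minimizer $\cD$ has $\|\cD\Lambda\|_*$ tiny, and hence $\|\cD\cM\|_*$ tiny.

\emph{The leading coefficient $\psi=\psi_2$ is null.} Each $\cD p_i$ is $p_i$ times a polynomial of degree at most some bounded $s'$. So $\cE=\cK_{S,s'}\cD$ annihilates the thick components, and $\|\cE\mu\|_*$ is tiny. This is a moderate operator of some order $N\ge2$, with leading coefficient $\psi$. We claim that
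\begin{equation}\label{eq:null}
P\text{ is null}\quad\Longrightarrow\quad\psi\,\partial P\text{ is null}.
\end{equation}
The commutator of $P$ with $a\cZ^j$ is $-ja(\partial P)\cZ^{j-1}$ plus terms of lower order. Taking $N$ commutators gives
\[
\sum_{j=0}^N(-1)^j\binom Nj P^{N-j}\circ\cE\circ P^j=(-1)^NN!\,G,\qquad G=\psi\,(\partial P)^N .
\]
Apply both sides to $\mu$. The term $j=0$ is tiny because $\cE\mu$ is, and the other terms are tiny because $P\mu$ is. So $\|G\mu\|_*$ is tiny, and testing with $G$ shows that $G$ is null. By Fact~\ref{fact:fock} at each point $x$, $|\psi\,\partial P|^N\le O(|\psi|^{N-1}|G|)$. The right side has a tiny integral against $\mu$, by Cauchy--Schwarz. H\"older's inequality now gives \eqref{eq:null}.

We show by induction that $\psi\,\partial^j\Pi$ is null. This holds for $j=0$. If $P=\psi\,\partial^j\Pi$ is null, then so is
\[
\psi\,\partial P-P\,\partial\psi=\psi^2\,\partial^{j+1}\Pi .
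\]
Since $|\psi\,\partial^{j+1}\Pi|^2=|\psi^2\partial^{j+1}\Pi|\cdot|\partial^{j+1}\Pi|$, Cauchy--Schwarz completes the step. Now $\partial^s\Pi$ does not depend on $x$ and has norm $\Omega(1)$, so $\psi$ is null. The lemma follows, because $w_i\ge1/R$ and $\|\psi\|\ge\Lambda(\psi)=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
With polynomially many samples, all empirical masses in step 4 are accurate within $1/(10R)$ with high probability.

Suppose $p_i$ is thin, and let $\psi$ be as in Lemma~\ref{lem:vanish}. Put $b_j=\|\nabla^j\psi\|_{L^2(p_i)}$. Then $b_0$ is tiny, while $\max_jb_j\gtrsim1$ by Lemma~\ref{lem:norm}(1). So $b_j/b_{j+1}$ is tiny for some $j<2k$. For $\alpha\in[d]^j$, let $v_\alpha(x)=\nabla\partial_{\alpha_1}\cdots\partial_{\alpha_j}\psi(x)$. Lemma~\ref{lem:regular}, in the isotropic coordinates of $p_i$, gives
\[
\E_{p_i}\sum_\alpha v_\alpha^\top\Sigma_iv_\alpha\lesssim b_j^2,
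\qquad
\Pr_{p_i}\Big[\sum_\alpha|v_\alpha|^2\ge b_{j+1}^2/4\Big]\gtrsim1 .
\]
By Markov's inequality, with probability $\gtrsim1$ under $p_i$, and hence under $F$, some nonzero $v_\alpha$ has $v_\alpha^\top\Sigma_iv_\alpha\le\sigma^2|v_\alpha|^2$ for a tiny $\sigma$. So step 3 lists such a vector with high probability. By Chebyshev's inequality, this vector passes the test in step 4. A report that all components are thick is therefore correct.

Now suppose step 4 accepts some pair $(v,b)$, and let $\rho_j=\|v\cdot x-b\|_{L^2(p_j)}$. Some component gives the accepted slab mass at least $1/(4R)$, so it has $\rho_j\lesssim\sigma$ by Lemma~\ref{lem:regular}(3). Some component has $\rho_j\ge1/2$, because $\Cov(\cM)\succeq I/2$.

Let $t=\sigma^{u/(2N_1)}$. For each $j$, at most one value of $u$ puts $\rho_j$ within a factor $\sigma^{-1/(8N_1)}$ of $t$. With probability at least $1-k/N_1$, we avoid all such values. Then each component with $\rho_j<t$ lies inside the returned slab up to tiny mass, by Chebyshev's inequality. Each other component lies outside it up to tiny mass, by Lemma~\ref{lem:regular}(3). Both cases occur, since $t$ is tiny and at least $\sqrt\sigma$.
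\end{proof}

\section{Recovery of Parameters via a Wronskian}\label{sec:core}

\begin{proposition}\label{prop:core}
Suppose all components are thick. With high probability, a polynomial-time algorithm outputs $|I|$ pairs $(\hat w_i,\vartheta_i)$ such that, after relabeling, $|\hat w_i-w_i|$ and $\|\nabla(\vartheta_i-\theta_i)\|$ are tiny for all $i\in I$.
\end{proposition}

We first build a list of candidate potentials, then select from it, and finally estimate the weights.

\subsection{List-Recovery of the Potentials}

Let $H=\bigoplus_{r=0}^D(\R^d)^{\otimes r}$, and define
\[
\cJ=(\cA^{\otimes r})_{r=0}^D,\qquad J_i(x)=\big(e^{-\theta_i}\nabla^re^{\theta_i}\big)_{r=0}^D\in H ,
\]
where $\cA^{\otimes r}$ is the $r$-fold application of $\cA$. By \eqref{eq:rules}, $\cJ p_i=J_ip_i$. Each $J_i$ is a polynomial of degree at most $D^2$ and moderate norm. The usual formula for cumulants in terms of moments expresses $\nabla^r\theta_i(x)$, for $1\le r\le D$, as a fixed sum of symmetrized tensor products of the entries of $J_i(x)$. On a ball of moderate radius, this formula has a moderate Lipschitz constant.

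We give the exterior powers $\bigwedge^lH$ their standard inner products. The wedge map $\bigwedge^lH\otimes H\to\bigwedge^{l+1}H$ has norm at most $\sqrt{l+1}$.

\begin{algorithm}[Candidate Potentials]\label{alg:list}\mbox{}
\begin{enumerate}
\item Minimize $\|\Omega\wedge\cJ\Lambda\|_*$ over $1\le l\le\min(k,\dim H)$ and over $\bigwedge^lH$-valued polynomials $\Omega$ of degree at most $kD^2$ with $\|\Omega\|=1$. This is a singular vector computation.
\item For each $r\in[D]$, draw an independent batch with a moderate number of samples. For each sample $x$ with $\Omega(x)\ne0$, let $W(x)$ be the span of the eigenvectors of the form $J\mapsto|\Omega(x)\wedge J|^2$ with eigenvalue at most $|\Omega(x)|^2/2$.
\item For each such $x$ in batch $r$, take an $\eta$-net of a ball of moderate radius in $W(x)$. Apply the $r$th cumulant formula to each net point, obtaining pairs $(x,T)$ with $T$ a symmetric $r$-tensor.
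\item For each choice of one pair $(x_r,T_r)$ per batch, form the unique polynomial $\vartheta$ of degree at most $D$ with $\vartheta(0)=0$ and $\nabla^r\vartheta(x_r)=T_r$ for all $r\in[D]$. List those for which $\|\nabla\vartheta\|$ is moderate.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:list}
The list has size $(R/\eta)^{O(1)}$. With high probability, it contains for every $i$ a polynomial $\vartheta$ with $\|\nabla(\vartheta-\theta_i)\|$ tiny.
\end{lemma}

\begin{proof}
\emph{The Wronskian.} Choose a maximal subfamily of the $J_i$ that is linearly independent over the field of rational functions of $x$. Let $\Omega^*$ be its wedge product, scaled so that $\|\Omega^*\|=1$. Then $\Omega^*\wedge J_i=0$ for every $i$, so $\Omega^*\wedge\cJ\cM=0$. Hence the minimum in step 1 is tiny. For the minimizer $\Omega$, the functional
\[
\Omega\wedge\cJ\cM=\sum_iw_i(\Omega\wedge J_i)\,p_i
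\]
also has tiny norm. By Lemma~\ref{lem:indep}, every $\|\Omega\wedge J_i\|$ is tiny.

\emph{Derivatives at a point.} For $\omega\in\bigwedge^lH$ we have $|\omega\wedge J|^2=|\omega|^2|J|^2-|\iota_J\omega|^2$, where $\iota_J$ denotes contraction. The nonnegative form $J\mapsto|\iota_J\omega|^2$ has trace $l|\omega|^2$. Therefore $\dim W(x)\le2k$, which bounds the size of the list. The definition of $W(x)$ also gives
\[
\operatorname{dist}(J,W(x))\le\sqrt2\,|\Omega(x)\wedge J|/|\Omega(x)| .
\]
By Lemmas~\ref{lem:regular}(2) and~\ref{lem:norm}(4), a sample has $|\Omega(x)|\gtrsim1$ with probability $\gtrsim1$. So with high probability each batch contains such a point; let $x_r$ be the first one in batch $r$. By Markov's inequality and a union bound, with high probability $|J_i(x)|$ is moderate and $|\Omega(x)\wedge J_i(x)|$ is tiny at all sampled points. These statements hold for samples from $F$ as well as from $\cM$, since there are only moderately many samples. So, for a fixed $i$, the net point nearest to $J_i(x_r)$ gives a tensor $T_r$ with $|T_r-\nabla^r\theta_i(x_r)|$ tiny. The pair $(x_r,T_r)$ depends only on batch $r$.

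\emph{Interpolation.} Let $\vartheta$ come from these pairs, and put $u=\vartheta-\theta_i$. We show by downward induction that $\|\nabla^ru\|$ is tiny, starting from $\nabla^{D+1}u=0$. The polynomial $G=\nabla^ru-\Lambda(\nabla^ru)$ depends only on the terms of $\vartheta$ of degree above $r$. These are determined by batches $r+1,\dots,D$, so $G$ is independent of batch $r$. With high probability, then, $|G(x)|\lesssim\|G\|=\|\nabla^{r+1}u\|$ at every point of batch $r$. Consequently
\[
\|\nabla^ru\|\le|\Lambda(\nabla^ru)|+\|\nabla^{r+1}u\|\le|\nabla^ru(x_r)|+|G(x_r)|+\|\nabla^{r+1}u\|
\]
is tiny. In particular $\|\nabla\vartheta\|$ is moderate, so $\vartheta$ is listed.
\end{proof}

\subsection{Selection and Weights}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
\emph{Selection.} Give each tuple $S$ of at most $k$ listed polynomials the score $\|\cK_{S,0}\Lambda\|_*$. For the true tuple $(\theta_i)_{i\in I}$, the operator annihilates $\cM$ by \eqref{eq:kill}. Replacing its factors one at a time shows that the tuple of good candidates from Lemma~\ref{lem:list} has score at most a tiny $\tau_1$. Select a shortest tuple $S$ with score at most $\tau_1$.

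The functional $\cK_{S,0}\cM=\sum_iw_i(L^{\theta_i}_{S,0}1)\,p_i$ has tiny norm. By Lemma~\ref{lem:indep}, each $\|L^{\theta_i}_{S,0}1\|$ is tiny. By Lemma~\ref{lem:inj}, it is at least $(\gamma_i/R)^{O(1)}$, where $\gamma_i$ is the smaller of $1$ and $\min_{\vartheta\in S}\|\nabla(\theta_i-\vartheta)\|$. So every $\gamma_i$ is tiny. The $\theta_i$ are at mutual distance $\gtrsim1$, and $|S|\le|I|$. We may therefore write $S=(\vartheta_i)_{i\in I}$, with all $\|\nabla(\vartheta_i-\theta_i)\|$ at most a tiny $\tau_2$. Take $\tau_2$ to bound $\|\Lambda-\cM\|_*$ as well.

\emph{Weights.} Fix $i$, and let $S'$ be $S$ without $\vartheta_i$. Compute $Q=L^{\vartheta_i}_{S',0}1$, and let $s$ bound its degree in $x$. Put $b_r=\|\nabla^rQ\|$ and $\beta=\tau_2^{1/(s+1)}$. By Lemma~\ref{lem:inj}, $b_0\gtrsim1$. Let $r\le s$ be the first index with $b_{r+1}\le\beta b_r$, so that $b_r\gtrsim\beta^s$. Compute
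\[
T=\Lambda(\nabla^rQ),\qquad
Y=\big(\cA_{g_0+\vartheta_i}^{\otimes r}\,\cK_{S',0}\,\Lambda\big)(1),\qquad
\hat w_i=\langle Y,T\rangle/|T|^2 .
\]
In the formula for $Y$, replace $\Lambda$ by $\cM$ and every $\vartheta_j$ by $\theta_j$. This changes $Y$ by $\lesssim\tau_2$. By \eqref{eq:rules} and \eqref{eq:kill}, the result is $w_i\E_{p_i}\nabla^rQ^*$, where $Q^*$ is defined like $Q$ from the true potentials and $\|Q^*-Q\|\lesssim\tau_2$. Also $|\E_{p_i}\nabla^rQ-T|\lesssim b_{r+1}$, and $|T|^2=b_r^2-b_{r+1}^2\ge b_r^2/2$. Thus
\[
|\hat w_i-w_i|\lesssim(\tau_2+b_{r+1})/b_r\lesssim\beta ,
\]
which is tiny.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:proper}}\label{sec:final}

\begin{algorithm}[Robust Learning of Gibbs Mixtures]\label{alg:main}\mbox{}
\begin{enumerate}
\item Let $N_0=500(k+k^2+k2^k)$, and choose $j\in\{0,\dots,N_0-1\}$ uniformly. Set $\eta=\eps^{C^{-j}}$ and $R=\eta^{-1/C}$. These stay fixed throughout.
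\item Run the algorithm of Proposition~\ref{prop:moments}. If it returns no split, compute $g_0$ and run Algorithm~\ref{alg:thin}.
\item If a split $(U_a)$ was found, recurse from step 2 on $F$ conditioned on each $U_a$. Multiply the returned weights by an estimate of $F(U_a)$ accurate within $\eta$.
\item Otherwise, run the algorithm of Proposition~\ref{prop:core}. Return the pairs $(\hat w_i,\,g_0+\vartheta_i)$, written in the original coordinates.
\end{enumerate}
Abort if more than $2k$ calls are made or the polynomial time budget is exceeded.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $c=C^{-N_0}$. Then $\eps\le\eta$ and $\kappa\le\eps^{-c}\le R$.

\emph{Choice of scale.} For $I\subseteq[k]$, let $\Sigma_I$ be the covariance of the uniform mixture of the $p_i$ with $i\in I$. Consider the numbers
\[
w_i,\qquad\dtv(p_i,p_{i'}),\qquad\min_{v\ne0}\frac{v^\top\Sigma_iv}{v^\top\Sigma_Iv}\quad(i\in I\subseteq[k]).
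\]
There are at most $N_0/500$ of them, and the intervals $(\eta,1/R)$ for different $j$ are disjoint. With probability at least $0.998$, none of the numbers lies in the chosen interval. Assume this.

Let $I_0=\{i:w_i\le\eta\}$. On the remaining indices, $\dtv(p_i,p_{i'})\le\eta$ is an equivalence relation, because $2\eta<1/R$. Let $I_1,\dots,I_{k'}$ be its classes. Discard $I_0$, move the weight of each class to one representative, and renormalize. The resulting mixture is within $O(\eta)$ of $F$.

This mixture and all its normalized submixtures satisfy the three numbered parts of Condition~\ref{cond}. For the third part, note that the density of a submixture on $I$ is within a moderate factor of the density of the uniform mixture on $I$. The same is then true of their variances in every direction.

\emph{Recursion.} After a split, $F(U_a)$ is within a tiny amount of the total weight of the corresponding part, which is at least $1/R$. So $F$ conditioned on $U_a$ is at tiny distance from the corresponding submixture, and we can sample from it by rejection. Condition~\ref{cond} thus holds in every call.

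Each split partitions the components nontrivially, so there are fewer than $2k$ calls. The calls to Algorithm~\ref{alg:thin} fail with total probability at most $0.004$. We make all other failures total at most $0.004$. Every call works in spaces of dimension $d^{O(1)}$ and with lists of size $(d/\eps)^{O(1)}$, which gives the running time.

\emph{Accuracy.} Each representative $p_i$ reaches exactly one leaf of the recursion. There, Proposition~\ref{prop:core} gives its relative weight with tiny error, and so the final weight has tiny error. It also gives $\hat g=g_0+\vartheta_i$ with $\|\nabla(\hat g-g_i)\|$ tiny. By the Poincar\'e inequality and \eqref{eq:est}, $\Var_{p_i}(\hat g-g_i)$ is tiny, and this quantity does not depend on the coordinates. For any other member $p_{i'}$ of the same class, Lemma~\ref{lem:tv}(2) shows that $\Var_{p_{i'}}(\hat g-g_{i'})$ is tiny. The total weight of $I_0$ is at most $k\eta$. By the choice of $C$, all these errors are at most $1/R\le\eps^c$.
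\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Add one step at each leaf. In the coordinates of the leaf, $\Sigma_i^{-1}/\kappa\succeq I/(2R^2)$. So $g_i$ belongs to the set of polynomials $g$ of degree at most $D$ for which $-\nabla^2g-I/(2R^2)$ is a sum-of-squares matrix. Replace $\hat g$ by the member $\tilde g$ of this set that minimizes $\|\nabla(\tilde g-\hat g)\|$. This is a semidefinite program.

Since $g_i$ is feasible, $\|\nabla(\tilde g-g_i)\|$ is tiny, and the conclusions of Theorem~\ref{thm:main} persist. The density $\hat p\propto e^{\tilde g}$ is strongly log-concave, with Euclidean Poincar\'e constant at most $2R^2$ \cite{BL76}. By Lemma~\ref{lem:tv}(1) and \eqref{eq:est}, $\dtv(p_i,\hat p)$ is tiny. The triangle inequality extends this to the rest of the class of $p_i$.

The estimated weights are positive and their sum is within a tiny amount of $1$, so normalizing them costs a tiny error. Summing the errors over the classes and $I_0$ shows that the two mixtures are at tiny distance, hence at distance at most $\eps^c$.
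\end{proof}

\end{document}
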